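# The least area of conducting sheet for a prescribed effective permittivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plasmonic crystal is a dielectric that contains a periodic array of conducting sheets. We ask which frequency-dependent effective permittivity tensors can be built from a given area of sheet per unit volume. We use the three-dimensional homogenized model with an isotropic host and a scalar surface conductivity, and we admit all smooth deformations of one sphere per cell. Every response is a superposition of Lorentz terms with a total strength matrix $N$. We prove that the responses attainable with area density $a$ converge, as the period grows, to the set of all superpositions with $\max\{|N|,\frac12\operatorname{tr}N\}\le a$. As the period shrinks they converge to the set with $\operatorname{tr}N\le a$. For every period their closure lies between these two convex sets, and for the response of a stack of flat sheets we compute the crossover exactly. At finitely many frequencies with losses, every target in the interior of the cone of possible values is attained exactly by a smooth deformation, and the infimum of the required area has the two corresponding limits. The proofs rest on a laminate synthesis of matrix-valued Stieltjes functions and on a sharp period-dependent bound.

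## 1. Introduction

The effective permittivity of a plasmonic crystal depends strongly on the shape of its sheets. Bezbaruah, Maier and Wollner [4] exploit this by deforming a reference inclusion numerically until the effective tensor is close to a target. They remark that some targets appear to be out of reach, and they propose design over a frequency band as the next step. This raises the question of what shape design can achieve with a given amount of material. In the theory of composites this is the G-closure problem at fixed volume fraction, posed here for the whole matrix-valued function of frequency. The aims of this paper are to

- determine the attainable responses at a given area, for large and for small periods, and bound them for all periods;
- show that targets at finitely many frequencies can be met exactly, and find their cost in area;
- derive explicit formulas for single-frequency targets, including epsilon-near-zero targets.

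### 1.1. Microscopic model and cell problem

Let $Y=[0,1]^3$, with opposite faces identified, and let $\hat\Sigma$ be a round sphere in the open cube. A surface is *admissible* if it has the form
$$\Sigma=(\mathrm{id}+\hat q)(\hat\Sigma),\qquad \hat q\in C_c^\infty\big((0,1)^3;\mathbb R^3\big),\quad \mathrm{id}+\hat q\ \text{ a diffeomorphism}.$$
Such deformation fields belong to the control space of [4], and their Jacobians have a positive lower bound.

The host has a constant permittivity $\varepsilon>0$. The sheets have the scalar conductivity $d\,\sigma(\omega)$, where $d$ is the small parameter of the homogenization theory [2, 13]. We take the period to be $Ld$. The setting of [4] is $L=1$, and other values replace $\sigma$ by $\sigma/L$ in the cell problem. The area per unit volume is $|\Sigma|/(Ld)$, so we call $|\Sigma|/L$ the *area density*. Varying $L$ at fixed area density compares crystals made from the same amount of the same material.

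The frequency enters through $s=-\mathrm i\omega\varepsilon/\sigma(\omega)$. For the Drude model with $\omega,\omega_p,\tau>0$,
$$\sigma(\omega)=\frac{\mathrm i\omega_p}{\omega+\mathrm i/\tau},\qquad s=-\frac{\varepsilon\omega(\omega+\mathrm i/\tau)}{\omega_p},\qquad \operatorname{Im}s<0. \tag{1.1}$$
Let $\mathcal H=\{\varphi\in H^1_{\rm per}(Y):\nabla_{\mathbf t}\varphi\in L^2(\Sigma)\}$, where $\mathbf t$ indicates the tangential part. The potentials $u_i=y_i+\chi_i$, with $\chi_i\in\mathcal H$, solve
$$\int_Y\nabla u_i\cdot\overline{\nabla\varphi}\,dy+\frac1{sL}\int_\Sigma\nabla_{\mathbf t}u_i\cdot\overline{\nabla_{\mathbf t}\varphi}\,do=0\qquad\text{for all }\varphi\in\mathcal H. \tag{1.2}$$
The effective permittivity is $\varepsilon^{\rm eff}=\varepsilon(I+R_{\Sigma,L}(s))$, where the *response* $R_{\Sigma,L}$ is defined by
$$\delta_{ij}+R_{\Sigma,L}(s)_{ij}=\int_Y\nabla u_j\cdot\overline{\nabla u_i}\,dy+\frac1{sL}\int_\Sigma\nabla_{\mathbf t}u_j\cdot\overline{\nabla_{\mathbf t}u_i}\,do. \tag{1.3}$$

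### 1.2. Shape design under an area constraint

Let $\mathcal S$ be the class of Stieltjes functions
$$R(s)=\int_{[0,\infty)}\frac{d\mu(\lambda)}{s+\lambda},\qquad s\in\mathbb C\setminus(-\infty,0],$$
where $\mu$ is a finite measure with values in the real symmetric positive semidefinite $3\times3$ matrices. Under (1.1), each atom of $\mu$ is a Lorentz resonance. The *strength* of $R$ is
$$N(R)=\mu([0,\infty))=\lim_{s\to+\infty}sR(s).$$
We fix a metric on $\mathcal S$ that induces locally uniform convergence. All responses lie in $\mathcal S$ (Lemma 2.1). For $a>0$ and $0<L<\infty$ we put
$$\mathcal G_L(a)=\text{closure of }\{R_{\Sigma,L}:\ \Sigma\text{ admissible},\ |\Sigma|/L\le a\}.$$
Writing $|N|$ for the largest eigenvalue of $N\ge0$, define
$$\rho_0(N)=\operatorname{tr}N,\qquad \rho_\infty(N)=\max\{|N|,\tfrac12\operatorname{tr}N\},$$
$$\mathcal G_0(a)=\{R\in\mathcal S:\rho_0(N(R))\le a\},\qquad \mathcal G_\infty(a)=\{R\in\mathcal S:\rho_\infty(N(R))\le a\}.$$
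These two sets are convex, and $\rho_\infty\le\rho_0\le2\rho_\infty$.

**Theorem 1.1 (Attainable responses).** *Let $a>0$.*

1. *For every $0<L<\infty$ we have $\mathcal G_0(a)\subset\mathcal G_L(a)\subset\mathcal G_\infty(a)$.*
2. *In the Hausdorff distance, $\mathcal G_L(a)\to\mathcal G_\infty(a)$ as $L\to\infty$, and $\mathcal G_L(a)\to\mathcal G_0(a)$ as $L\to0$.*
3. *Let $0<Ln\le2$. The flat-stack response $R(s)=\frac ns\operatorname{diag}(1,1,0)$ belongs to $\mathcal G_L(a)$ if and only if*
$$a\ge\frac{4n}{2+Ln}.$$

In both limits, therefore, the total strength is the only restriction on the positions, weights and polarizations of the resonances. The threshold in part 3 runs through the whole interval from $\rho_0=2n$ down to $\rho_\infty=n$.

For exact attainment, fix distinct points $s_1,\dots,s_p$ with $\operatorname{Im}s_j<0$. Put $\operatorname{ev}R=(R(s_1),\dots,R(s_p))$. The set $\mathcal K=\operatorname{ev}\mathcal S$ is a convex cone in the real vector space $V$ of $p$-tuples of complex symmetric matrices. For $X\in\mathcal K$ define
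$$a_L(X)=\inf\{|\Sigma|/L:\ \Sigma\text{ admissible},\ \operatorname{ev}R_{\Sigma,L}=X\}\qquad(0<L<\infty).$$
Let $a_0(X)$ and $a_\infty(X)$ be the minima of $\rho_0(N(R))$ and $\rho_\infty(N(R))$ over all $R\in\mathcal S$ with $\operatorname{ev}R=X$. These are convex problems in $\mu$ that involve no geometry.

**Theorem 1.2 (Exact attainment).** *The cone $\mathcal K$ has nonempty interior. For every interior point $X$ and every $0<L<\infty$ there is an admissible $\Sigma$ with $\operatorname{ev}R_{\Sigma,L}=X$. Moreover,*
$$a_\infty(X)\le a_L(X)\le a_0(X),\qquad \lim_{L\to\infty}a_L(X)=a_\infty(X),\qquad\lim_{L\to0}a_L(X)=a_0(X).$$

For one frequency, Corollary 4.1 gives a necessary and sufficient condition for attainment and both limits in closed form.

The large-period result cannot be obtained by building one resonance at a time. Let $v_1,\dots,v_4$ be unit vectors along the diagonals of a cube, and consider
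$$R(s)=\frac34\sum_{k=1}^4\frac{v_k\otimes v_k}{s+\lambda_k}$$
with distinct $\lambda_k\ge0$. Each term alone requires area density $3/4$, which gives a total of $3$. Yet $N(R)=I$, so $R\in\mathcal G_\infty(3/2)$. The resonances must share their sheets, although no two of the residues commute. Theorem 3.1 shows how to arrange this. Theorem 2.3 shows that the saving is lost when each cell contains little area.

### 1.3. Past works

The spectral representation for crystals of sheets is due to Li, Lipton and Maier [12]. It is the analogue of the representation of Bergman, Milton, and Golden and Papanicolaou for two-phase composites; see [8] and [15, Ch. 18]. The inclusion $\mathcal G_L\subset\mathcal G_\infty$ is an immediate consequence of it. Related bounds are the limits on the response per unit area of Miller et al. [14] and the singular Wiener bound, whose extremal media were identified by Huang [11]. To our knowledge, neither the area-constrained set of responses nor its dependence on the period has been determined before.

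Realization by laminates goes back to Milton, who used continued fractions to describe all conductivity functions of planar composites of two isotropic phases [15, §18.5]. Milton and Putinar [16] develop related expansions for matrix-valued Stieltjes functions. They note that the laminates they exhibit give only tensors with commuting real and imaginary parts. For two phases in three dimensions, Bogdan [5] has shown that laminates do not produce all conductivity functions. Our synthesis takes from Milton the idea of removing one layer for each degree of a rational function. The new step is a choice of layer that keeps the anisotropy of every phase equal to that of $N$.

The proof of Theorem 2.3 combines known devices. In harmonic coordinates the conductivity becomes divergence-free; see [17]. Determinants of positive divergence-free tensors obey the estimates studied by Serre [18]. Projection onto planes was used for the Michael–Simon inequality by De Philippis and Pigati [7], following Almgren. Our constructions also use the coated discs of Hashin and Shtrikman (see [9] and [15, Ch. 7]), and the capacity scaling for thin fibres familiar from Bellieud and Bouchitté [3]. Camar-Eddine and Seppecher [6] characterized the closure of static diffusion energies at unrestricted contrast.

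### 1.4. Paper organization

Section 2 collects background and proves the period-dependent bound. Section 3 contains the synthesis and the proofs of the main theorems. Section 4 applies them to design problems, and Section 5 concludes. The constructions of surfaces are carried out in Appendices A and B.

## 2. Problem description and bounds

### 2.1. Background: Spectral representation

For $s>0$ and $\xi\in\mathbb R^3$, equations (1.2) and (1.3) give
$$\xi\cdot(I+R_{\Sigma,L}(s))\xi=\min_{u-\xi\cdot y\in\mathcal H}\Big\{\int_Y|\nabla u|^2dy+\frac1{sL}\int_\Sigma|\nabla_{\mathbf t}u|^2do\Big\}. \tag{2.1}$$
We also need bulk media. For a bounded periodic field $b$ of real symmetric positive semidefinite matrices, define $R[b]$ by
$$\xi\cdot(I+R[b](s))\xi=\min_{u-\xi\cdot y\in H^1_{\rm per}}\int_Y(I+b/s)\nabla u\cdot\nabla u\,dy. \tag{2.2}$$

**Lemma 2.1** (cf. [8, 12]). *The functions $R_{\Sigma,L}$ and $R[b]$ belong to $\mathcal S$. If $\nu$ is the unit normal of $\Sigma$, then*
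$$N(R_{\Sigma,L})=\frac1L\int_\Sigma(I-\nu\otimes\nu)\,do,\qquad N(R[b])=\int_Yb\,dy.$$
*The sets $\mathcal G_0(a)$ and $\mathcal G_\infty(a)$ are compact, and $\mathcal G_L(a)\subset\mathcal G_\infty(a)$.*

*Proof.* Give $H^1_{\rm per}/\mathbb C$ the norm $\|\nabla\varphi\|_{L^2}$. The operator $D=\nabla_{\mathbf t}$ from this space to $L^2(\Sigma,L^{-1}do)$ is closed and densely defined. With $j_i=s^{-1}\nabla_{\mathbf t}u_i$, equation (1.2) says that $\chi_i=-D^*j_i$. Equivalently, $(s+DD^*)j_i=(e_i)_{\mathbf t}$, which has a unique solution for $s\notin(-\infty,0]$. Using (1.2) in (1.3) gives
$$R_{\Sigma,L}(s)_{ik}=\big\langle(s+DD^*)^{-1}(e_k)_{\mathbf t},(e_i)_{\mathbf t}\big\rangle.$$
The spectral theorem gives the representation and the total mass. For $R[b]$ use $D=b^{1/2}\nabla$.

The matrix $N(R_{\Sigma,L})$ has trace $2|\Sigma|/L$ and norm at most $|\Sigma|/L$. Hence $\rho_\infty(N(R_{\Sigma,L}))=|\Sigma|/L$.

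Measures of bounded mass are weakly compact on $[0,\infty]$. Mass at infinity does not contribute to $R$, and discarding it does not increase $\rho_0$ or $\rho_\infty$. This proves compactness, and the inclusion follows. ∎

By compactness and analyticity, a sequence of bounded strength converges in $\mathcal S$ as soon as it converges for every $s>0$. We use this without further comment.

### 2.2. Background: Lamination

We need the following standard facts on H-convergence and laminates; see [1, Chs. 1–2] and [15, Ch. 9]. For a unit vector $e$ and a positive definite matrix $A_*$, put
$$W(A)=(A-A_*)\Big(I+\frac{e\otimes e}{e\cdot A_*e}(A-A_*)\Big)^{-1}.$$
This map is injective on the positive definite matrices. The laminate of positive definite tensors $A_l$, with normal $e$ and fractions $\theta_l$, has the effective tensor $A$ determined by
$$W(A)=\sum_l\theta_lW(A_l). \tag{2.3}$$
The tensor $A$ does not depend on $A_*$, and it is continuous in $e$, $\theta_l$ and $A_l$.

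**Lemma 2.2.** *(a) If $b_k\to b$ in $L^1$ with a uniform $L^\infty$ bound, then $R[b_k]\to R[b]$.*

*(b) Let $z\in\mathbb Z^3\setminus\{0\}$. Divide $[0,1)$ into finitely many consecutive intervals of lengths $\theta_l$, and let $Y_l$ be the set where $z\cdot y$ modulo $1$ lies in the $l$-th interval. Given fields $b_l$ as in (2.2), put $b^m(y)=b_l(my)$ on $Y_l$. As $m\to\infty$,*
$$\int_{Y_l}b^m\to\theta_l\int_Yb_l,$$
*and for $s>0$ the tensor $I+R[b^m](s)$ tends to the laminate of the tensors $I+R[b_l](s)$ with normal $z/|z|$ and fractions $\theta_l$. The convergence is uniform in $\theta$.*

Part (b) follows from periodic homogenization, the locality of H-convergence and the convergence of energies. The same argument applies when the fractions $\theta^m$ vary and converge, which gives the uniformity.

### 2.3. Regularity and a period-dependent bound

Let $s>0$. The potentials $u_i$ are harmonic off $\Sigma$ and satisfy $\Delta_\Sigma u_i=-sL[\partial_\nu u_i]$ on $\Sigma$. If $u_i|_\Sigma\in H^k(\Sigma)$, then the jump lies in $H^{k-1}(\Sigma)$, and so $u_i|_\Sigma\in H^{k+1}(\Sigma)$. Thus $u_i$ is smooth up to $\Sigma$ from either side. In particular it is Lipschitz.

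We write $\operatorname{tr}\operatorname{cof}A$ for the sum of the three principal $2\times2$ minors of $A$.

**Theorem 2.3.** *Let $0<L<\infty$. Every $R\in\mathcal G_L(a)$ satisfies, for all $s>0$,*
$$\big(\operatorname{tr}R(s)\big)^2\le a\Big(\frac{\operatorname{tr}R(s)}s+L\operatorname{tr}\operatorname{cof}\big(I+R(s)\big)\Big). \tag{2.4}$$

*Proof.* It suffices to treat $R=R_{\Sigma,L}(s)$. Put $A=I+R$ and $\kappa=1/(sL)$.

The pair $U=(u_1,u_2)$ defines a map from the periodic cell to $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Let $\zeta\ge0$ be a smooth function on $\mathbb T^2$ with integral one. For $w\in\mathbb T^2$ and $i,j\in\{1,2\}$ set
$$T_{ij}(w)=\int_Y\zeta(w-U)\,\nabla u_i\cdot\nabla u_j\,dy+\kappa\int_\Sigma\zeta(w-U)\,\nabla_{\mathbf t}u_i\cdot\nabla_{\mathbf t}u_j\,do.$$
The field $T$ is smooth and positive semidefinite. Its mean is the principal block $A^{12}$ of $A$. Testing (1.2) with the periodic function $\zeta(w-U)$ shows that the rows of $T$ are divergence-free. Now $\det T$ is the scalar product of the first row with the second row rotated by a right angle, and the rotated row is curl-free. Hence
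$$\int_{\mathbb T^2}\det T\,dw=\det A^{12}.$$

Let $J_{ij}=|\nabla_{\mathbf t}u_i\times\nabla_{\mathbf t}u_j|$, and let $\mathcal N(w)$ be the number of preimages of $w$ under $U|_\Sigma$. The function $\sqrt{\det}$ is superadditive and homogeneous of degree one on positive semidefinite $2\times2$ matrices. With the area formula, this gives
$$\sqrt{\det T(w)}\ge\kappa\int_\Sigma\zeta(w-U)J_{12}\,do=\kappa\,(\zeta*\mathcal N)(w).$$
Let $\zeta$ run through a sequence of mollifiers. Fatou's lemma yields $\kappa^2\int\mathcal N^2\,dw\le\det A^{12}$.

A map from a sphere to $\mathbb T^2$ has degree zero. Therefore $\mathcal N$ is even almost everywhere, and $2\mathcal N\le\mathcal N^2$. Since $\int_\Sigma J_{12}\,do=\int\mathcal N\,dw$, and the other two pairs of indices are treated alike,
$$2\kappa^2\sum_{i<j}\int_\Sigma J_{ij}\,do\le\operatorname{tr}\operatorname{cof}A. \tag{2.5}$$

Let $E$ be the matrix with rows $\nabla_{\mathbf t}u_i$. It has rank at most two. By the Cauchy–Binet formula, its two largest singular values have product $(\sum_{i<j}J_{ij}^2)^{1/2}$. Their sum bounds $|\operatorname{tr}E|$. Thus
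$$(\operatorname{tr}E)^2\le\|E\|_{\rm Fr}^2+2\sum_{i<j}J_{ij}.$$
From (1.2) and (1.3),
$$\operatorname{tr}R=\kappa\int_\Sigma\operatorname{tr}E\,do,\qquad \operatorname{tr}R=\sum_i\int_Y|\nabla\chi_i|^2dy+\kappa\int_\Sigma\|E\|_{\rm Fr}^2\,do.$$
The Cauchy–Schwarz inequality and (2.5) now give
$$(\operatorname{tr}R)^2\le\kappa^2|\Sigma|\int_\Sigma(\operatorname{tr}E)^2do\le|\Sigma|\big(\kappa\operatorname{tr}R+\operatorname{tr}\operatorname{cof}A\big).$$
Since $|\Sigma|\le La$, this proves (2.4). ∎

## 3. Synthesis of prescribed responses

### 3.1. Graded laminates

The first step realizes any response by a medium whose anisotropy is the same everywhere. Only a scalar density varies.

**Theorem 3.1.** *Let $N$ be positive definite, and let $R\in\mathcal S$ satisfy $N(R)\le N$. There are scalar functions $0\le g_k\in L^\infty(Y)$ with*
$$\int_Yg_k\,dy\to1,\qquad R[g_kN]\to R.$$

*Proof.* Call a pair $(F,c)$ *realizable* if there are $0\le g_k\in L^\infty(Y)$ with $\int g_k\to c$ and $sR[g_kN](s)\to F(s)$ for all $s>0$. The constant pairs $(\gamma N,\gamma)$ with $\gamma\ge0$ are realizable. Limits of realizable pairs are realizable.

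By Lemma 2.2 and the density of rational directions, realizability is also preserved by lamination. Here the tensors $I+F/s$ are laminated and the numbers $c$ are averaged.

We prove the following claim by induction on $r$. *If $c>0$, $B\in\mathbb R^{r\times3}$, and $M$ is a symmetric $r\times r$ matrix with $M\ge c^{-1}BN^{-1}B^T$, then $(F,c)$ is realizable, where*
$$F(s)=cN-B^T(s+M)^{-1}B. \tag{3.1}$$
This is clear if $B=0$, and in particular if $r=0$. Assume $B\ne0$.

*Step 1: Choice of a layer.* For $0\le\gamma<c$ put
$$K_\gamma=\big((c-\gamma)N\big)^{-1},\qquad M_\gamma=M-BK_\gamma B^T.$$
Let $\lambda(\gamma)$ be the lowest eigenvalue of $M_\gamma$, with eigenspace $\mathcal E_\gamma$. The function $\lambda$ is continuous, $\lambda(0)\ge0$, and $\lambda(\gamma)\to-\infty$ as $\gamma\uparrow c$. On $\mathcal E_\gamma$ consider the quadratic form
$$\Phi_\gamma(w)=\lambda(\gamma)|v|^2-\gamma\,v\cdot Nv,\qquad v=K_\gamma B^Tw.$$

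We show that $\Phi_\gamma(w)=0$ for some $\gamma$ and some unit vector $w\in\mathcal E_\gamma$. Otherwise each $\Phi_\gamma$ is positive definite or negative definite. The two corresponding sets of $\gamma$ are closed in $[0,c)$, because a limit of unit vectors in $\mathcal E_{\gamma_k}$ lies in $\mathcal E_{\lim\gamma_k}$. The first set contains $0$, and the second contains all $\gamma$ near $c$. This contradicts the connectedness of $[0,c)$.

Fix such $\gamma$ and $w$, with the associated $v$, and write $K=K_\gamma$ and $\lambda=\lambda(\gamma)$. Let the columns of $Z\in\mathbb R^{r\times(r-1)}$ be an orthonormal basis of $w^\perp$. Put
$$B_1=Z^TB,\qquad M_1=Z^TMZ,\qquad\widetilde F(s)=cN-B_1^T(s+M_1)^{-1}B_1.$$
If $v=0$, then $B^Tw=0$ and $w$ is an eigenvector of $M$. In that case $F=\widetilde F$, and the induction hypothesis applies. Otherwise let $e=v/|v|$. The equation $\Phi_\gamma(w)=0$ becomes
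$$\lambda=\gamma\,e\cdot Ne\ge0. \tag{3.2}$$

*Step 2: Removal of the layer.* By (3.2) we have $M_\gamma\ge0$. For $s>0$ the Woodbury identity therefore gives
$$(F-\gamma N)^{-1}=K+KB^T(s+M_\gamma)^{-1}BK.$$
Split off the eigenvector $w$, and apply the same identity to the remainder, using $Z^TM_\gamma Z=M_1-B_1KB_1^T$. The result is
$$(F-\gamma N)^{-1}=(\widetilde F-\gamma N)^{-1}+\frac{v\otimes v}{s+\lambda}. \tag{3.3}$$
Define
$$\theta=\frac1{1+|v|^2},\qquad F_1=\gamma N+\frac{\widetilde F-\gamma N}\theta,\qquad c_1=\gamma+\frac{c-\gamma}\theta.$$
The function $F_1$ has the form (3.1) with data $c_1$, $\theta^{-1/2}B_1$ and $M_1$. Since $\theta c_1\ge c-\gamma$,
$$M_1-(\theta c_1)^{-1}B_1N^{-1}B_1^T\ge Z^TM_\gamma Z\ge0.$$
Thus $(F_1,c_1)$ is realizable by induction. Multiplying (3.3) by $\theta$ and using (3.2) gives
$$\theta(F-\gamma N)^{-1}=(F_1-\gamma N)^{-1}+(1-\theta)\frac{e\otimes e}{s+\gamma\,e\cdot Ne}.$$
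With $A_*=I+\gamma N/s$, this is the identity $W(I+F/s)=\theta\,W(I+F_1/s)$. By (2.3), $I+F/s$ is the laminate of $I+F_1/s$ and $A_*$, with normal $e$ and fractions $\theta$ and $1-\theta$. None of $e,\theta,\gamma$ depends on $s$, and $\theta c_1+(1-\theta)\gamma=c$. This proves the claim.

*Step 3: General responses.* Suppose first that
$$\mu=\sum_{k=1}^rv_k\otimes v_k\,\delta_{\lambda_k},\qquad\sum_kv_k\otimes v_k=N.$$
Then $sR(s)$ has the form (3.1) with $c=1$ and $M=\operatorname{diag}(\lambda_k)$, where $B$ has rows $\sqrt{\lambda_k}\,v_k^T$. The inequality $M\ge BN^{-1}B^T$ holds because $(v_k\cdot N^{-1}v_l)_{k,l}$ is an orthogonal projection. So $(sR,1)$ is realizable.

In general, approximate $\mu$ by finitely supported measures of the same mass. Add the atom $(N-N(R))\delta_\Lambda$, and let $\Lambda\to\infty$. ∎

### 3.2. From graded media to deformed spheres

A medium $I+gN/s$ can be imitated by thin fibres, each of which conducts in one direction. For large periods it can also be imitated by flat plates, each of which conducts in two. Given a positive definite $N$ and a sequence of periods $L_k$, we distinguish two cases:

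- **(F)** $L_k=L$ is constant;
- **(P)** $L_k\to\infty$ and $|N|<\frac12\operatorname{tr}N$.

**Proposition 3.2.** *Assume (F) or (P). Partition $Y$ into finitely many cubes $Q$. Let $\Theta$ be a compact metric space, and let $g_\theta=\sum_Qg_Q(\theta)1_Q$ with continuous functions $g_Q:\Theta\to(0,\infty)$. In case (P), let $Y_{\rm pl}$ be a union of cubes on which $g_\theta$ does not depend on $\theta$. In case (F), let $Y_{\rm pl}=\emptyset$.*

*Then there are admissible surfaces $\Sigma_k(\theta)$ whose responses are continuous in $\theta$ and which satisfy, uniformly in $\theta$,*
$$R_{\Sigma_k(\theta),L_k}\to R[g_\theta N],\qquad\frac{|\Sigma_k(\theta)|}{L_k}\to\operatorname{tr}N\,\Big(\int_Yg_\theta-\frac12\int_{Y_{\rm pl}}g_\theta\Big).$$

The proof is given in Appendix A. We apply the proposition together with two observations.

First, a bounded density $g\ge0$ can be replaced by its averages over small dyadic cubes, plus a small positive constant. By Lemma 2.2(a), this changes the response arbitrarily little. The approximation is uniform over families that are compact in $L^1$ and bounded in $L^\infty$.

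Second, for any matrix $N'\ge0$,
$$\begin{aligned}\rho_0(N')<a&\ \Longrightarrow\ \text{some }N>N'\text{ has }\operatorname{tr}N<a,\\ \rho_\infty(N')<a&\ \Longrightarrow\ \text{some }N>N'\text{ has }|N|<\tfrac12\operatorname{tr}N<a.\end{aligned} \tag{3.4}$$
The first implication is clear. For the second, pick $a'$ with $\rho_\infty(N')<a'<a$. Then $N'<a'I$ and $\operatorname{tr}N'<2a'$. Take for $N$ the point with trace $2a'$ on the open segment from $N'$ to $a'I$.

### 3.3. Proof of Theorem 1.1

The inclusion $\mathcal G_L(a)\subset\mathcal G_\infty(a)$ is part of Lemma 2.1.

Let $\rho_0(N(R))<a$, and choose $N>N(R)$ by (3.4). By Theorem 3.1 there is a positive step function $g$ with $R[gN]$ as close to $R$ as we wish and $\operatorname{tr}N\int g<a$. Proposition 3.2 in case (F), with $\Theta$ a point, gives $R[gN]\in\mathcal G_L(a)$. Hence $R\in\mathcal G_L(a)$. Such $R$ are dense in $\mathcal G_0(a)$, which proves part 1.

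Now let $\rho_\infty(N(R))<a$. The same argument in case (P), with $Y_{\rm pl}=Y$, shows that $\operatorname{dist}(R,\mathcal G_L(a))\to0$ as $L\to\infty$. Such $R$ are dense in the compact set $\mathcal G_\infty(a)$, so the convergence is uniform on that set.

Next let $L_k\to0$ and $R_k\in\mathcal G_{L_k}(a)$. By (2.4), every limit point $R$ satisfies $s\operatorname{tr}R(s)\le a$ for all $s>0$. Letting $s\to\infty$ gives $R\in\mathcal G_0(a)$. Together with part 1 and compactness, this proves part 2.

For part 3, insert $R=\frac ns\operatorname{diag}(1,1,0)$ into (2.4), multiply by $s^2$, and let $s\to0$. This gives $4n^2\le a(2n+Ln^2)$, which is the stated condition. Its sufficiency is proved in Appendix B. ∎

### 3.4. Proof of Theorem 1.2

A real linear functional that vanishes on $\mathcal K$ gives complex symmetric matrices $C_j$ with $\operatorname{Re}\sum_jC_j/(s_j+\lambda)=0$ for all $\lambda\ge0$. The poles $-s_j$ and $-\bar s_j$ are all distinct, so every $C_j$ vanishes. Thus the convex cone $\mathcal K$ spans $V$ and has interior points.

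Let $X$ be an interior point. Choose $R_*\in\mathcal S$ with $\operatorname{ev}R_*=X$, and a matrix $N>N(R_*)$. Assume (F) or (P), and fix a small dyadic number $\eta>0$. We construct, for all large $k$, an admissible $\Sigma$ with $\operatorname{ev}R_{\Sigma,L_k}=X$ and
$$\frac{|\Sigma|}{L_k}<\begin{cases}(1+\eta)\operatorname{tr}N&\text{in case (F)},\\ \frac12(1+\eta)^2\operatorname{tr}N&\text{in case (P)}.\end{cases} \tag{3.5}$$

*Step 1: A simplex of designs.* Surround $X$ by a nondegenerate simplex with vertices $\operatorname{ev}R_l$, where $R_l\in\mathcal S$. For small $t>0$, the functions $(1-t)R_*+tR_l$ have strength at most $N$. By convexity, $X$ is an interior point of $\{\operatorname{ev}R:N(R)\le N\}$.

We use (2.3) with $A_*=I$ and $e=e_1$. The map
$$R\mapsto W(I+R)=R-\frac{Re_1\otimes Re_1}{1+R_{11}}$$
is a homeomorphism between the open sets $\{R_{11}\ne-1\}$ and $\{W_{11}\ne1\}$ of complex symmetric matrices. For $R\in\mathcal S$, the number $R(s)_{11}$ is never real and negative. Hence (2.3) extends analytically to all $s\notin(-\infty,0]$. Write
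$$\mathbf W(R)=\big(W(I+R(s_j))\big)_{j=1}^p\in V,\qquad w_*=\mathbf W(R_*).$$
The map $\mathbf W$ is continuous on $\mathcal S$, and $\mathbf W(R)=w_*$ if and only if $\operatorname{ev}R=X$.

The point $w_*$ is interior to $\{\mathbf W(R):N(R)\le N\}$. By Theorem 3.1 there are densities $g_0,\dots,g_{12p}$, with means below $1+\eta$, such that the points $\mathbf W(R[g_lN])$ span a simplex with $w_*$ in its interior.

Let $\Theta$ be the standard simplex of dimension $12p$. Choose one more density $g_*$, with mean below $1+\eta$ and with $R[g_*N]$ close to $R_*$. If it is close enough, the image of the injective affine map
$$\Lambda(\theta)=(1-\eta)\mathbf W(R[g_*N])+\eta\sum_l\theta_l\mathbf W(R[g_lN]),\qquad\theta\in\Theta,$$
contains a closed ball of some radius $r_0>0$ about $w_*$.

*Step 2: A continuous family of surfaces.* Place $g_*(my)$ in the slab $0<y_1<1-\eta$. Place the densities $g_l(my)$ in consecutive slabs of widths $\eta\theta_l$. For fixed $m$, the resulting density is bounded, and it is continuous in $\theta$ with values in $L^1$.

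Take $m$ large and use Lemma 2.2(b). Then pass to positive dyadic step functions, which do not depend on $\theta$ in the first slab. Apply Proposition 3.2, with that slab as $Y_{\rm pl}$ in case (P). For all large $k$ we obtain surfaces $\Sigma_k(\theta)$ that satisfy (3.5) and for which the map
$$\Lambda_k(\theta)=\mathbf W(R_{\Sigma_k(\theta),L_k})$$
is continuous, with $\sup_\Theta|\Lambda_k-\Lambda|\le r_0$.

*Step 3: Conclusion.* The map $w\mapsto w_*+w-\Lambda_k(\Lambda^{-1}w)$ sends the ball into itself. By Brouwer's theorem it has a fixed point. So $\Lambda_k(\theta)=w_*$ for some $\theta$, and $\Sigma_k(\theta)$ is the required surface.

Take $R_*$ to be a minimizer for $a_0(X)$ or for $a_\infty(X)$, choose $N$ by (3.4), and let $\eta\to0$. This gives
$$a_L(X)\le a_0(X),\qquad\limsup_{L\to\infty}a_L(X)\le a_\infty(X).$$
Lemma 2.1 gives $a_L(X)\ge a_\infty(X)$.

Finally, let $a>\liminf_{L\to0}a_L(X)$. There are $L_k\to0$ and $R_k\in\mathcal G_{L_k}(a)$ with $\operatorname{ev}R_k=X$. By Theorem 1.1, a limit point of $(R_k)$ lies in $\mathcal G_0(a)$. Hence $a_0(X)\le a$. ∎

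## 4. Illustrations

### 4.1. One frequency and epsilon-near-zero targets

**Corollary 4.1.** *Assume the Drude model (1.1), and fix $\omega>0$ and $0<L<\infty$. A complex symmetric matrix $\varepsilon^{\rm tgt}$ is the effective permittivity of an admissible surface if and only if*
$$\operatorname{Im}\varepsilon^{\rm tgt}>0\qquad\text{and}\qquad\operatorname{Re}\varepsilon^{\rm tgt}+\omega\tau\operatorname{Im}\varepsilon^{\rm tgt}>\varepsilon I. \tag{4.1}$$
*In that case the infimum of the area density lies between $\rho_\infty(N_*)$ and $\rho_0(N_*)$, where*
$$N_*=\frac{\omega}{\omega_p\tau}\,(\varepsilon^{\rm tgt}-\varepsilon I)\,(\operatorname{Im}\varepsilon^{\rm tgt})^{-1}\,(\overline{\varepsilon^{\rm tgt}}-\varepsilon I).$$
*It tends to $\rho_\infty(N_*)$ as $L\to\infty$, and to $\rho_0(N_*)$ as $L\to0$.*

*Proof.* Write $X=\varepsilon^{\rm tgt}/\varepsilon-I=\bar sP_0+P_1$ with real symmetric $P_0$ and $P_1$. Then (4.1) says that $P_0,P_1>0$, and $N_*=XP_0^{-1}\bar X$. If $X=R(s)$ with $R\in\mathcal S$, then
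$$P_0=\int\frac{d\mu}{|s+\lambda|^2},\qquad P_1=\int\frac{\lambda\,d\mu}{|s+\lambda|^2}.$$

Suppose that $R=R_{\Sigma,L}$. The normals of a closed surface are not all parallel, so $N(R)>0$ and $P_0>0$. In (2.1) we may take $u$ to be constant near $\Sigma$. Hence $R$ stays bounded as $s\downarrow0$. It follows that $\mu(\{0\})=0$, and so $P_1>0$.

Conversely, let $P_0,P_1>0$. Simultaneous diagonalization gives $P_0=\sum_iw_i\otimes w_i$ and $P_1=\sum_i\lambda_iw_i\otimes w_i$, with a basis $w_1,w_2,w_3$ and $\lambda_i>0$. The measure
$$\sum_i|s+\lambda_i|^2\,w_i\otimes w_i\,\delta_{\lambda_i}$$
represents $X$ and has mass $N_*$. Condition (4.1) is open, so $X$ is interior to $\mathcal K$.

For any other $R\in\mathcal S$ with $R(s)=X$, the Gram matrix of the functions $1$ and $(s+\lambda)^{-1}$ with respect to $\mu$ is
$$\begin{pmatrix}N(R)&X\\ \bar X&P_0\end{pmatrix}\ge0.$$
Thus $N(R)\ge N_*$. So $a_0(X)=\rho_0(N_*)$ and $a_\infty(X)=\rho_\infty(N_*)$, and Theorem 1.2 applies. ∎

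For example, the isotropic epsilon-near-zero target $\varepsilon^{\rm tgt}=\mathrm i\gamma\varepsilon I$ is attainable exactly when $\gamma>1/(\omega\tau)$. The infimum of its area density tends to
$$\frac32\,\frac{\varepsilon\omega}{\omega_p\tau}\Big(\gamma+\frac1\gamma\Big)$$
as $L\to\infty$, and to twice this value as $L\to0$.

### 4.2. Design over a frequency band

Assume (1.1). Let $\Omega\subset(0,\infty)$ be a compact interval, and let $\varepsilon^{\rm tgt}(\omega)$ be continuous on $\Omega$. The misfit
$$C(R)=\int_\Omega\big\|\varepsilon\big(I+R(s(\omega))\big)-\varepsilon^{\rm tgt}(\omega)\big\|_{\rm Fr}^2\,d\omega$$
is continuous on $\mathcal S$. It is strictly convex, because an analytic function is determined by its values on an arc. It therefore has a unique minimizer in each of $\mathcal G_0(a)$ and $\mathcal G_\infty(a)$. By Theorem 1.1,
$$\min_{\mathcal G_\infty(a)}C\ \le\ \inf_{|\Sigma|\le La}C(R_{\Sigma,L})\ \le\ \min_{\mathcal G_0(a)}C,$$
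where the infimum is over admissible surfaces. The infimum tends to the left side as $L\to\infty$ and to the right side as $L\to0$. In both limits, the globally optimal value of the shape problem is thus the value of a convex problem for a measure on the half-line.

## 5. Conclusion and outlook

At a given area density, the attainable responses are described by one condition on the total strength in each of the two limits of the period. Large cells can use both tangential directions of their sheets for an arbitrary collection of resonances. Small cells can use only one. Interior targets at finitely many frequencies with losses are met exactly, with the corresponding limiting costs.

*Outlook.* For intermediate periods we have determined the threshold only for the flat-stack responses of Theorem 1.1 and for responses of rank-one strength, where $\rho_0=\rho_\infty$. For several frequencies we have not decided which boundary points of $\mathcal K$ are attained. Our surfaces have thin parts and narrow gaps, and we do not estimate the regularization terms used in [4]. It would be useful to know how bounds on curvature and separation reduce the attainable set.

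## Appendix A. Proof of Proposition 3.2

Write $N=\sum_iN_i\,\nu_i\otimes\nu_i$ with an orthonormal basis $\nu_1,\nu_2,\nu_3$, and use the coordinates $x_i=y\cdot\nu_i$. We take the cubes $Q$ to be open and $k$ to be large. We often omit the index $k$.

*Step 1: Fibres.* Let $h=1/(k(1+L_k))$. Then
$$h\to0,\qquad Lh\to0,\qquad h^2\log\frac1{Lh}\to0.$$
For each $i$, take the lines parallel to $\nu_i$ given by
$$x_{i+1}\in h\mathbb Z,\qquad x_{i+2}\in h(\mathbb Z+\tfrac12),$$
with indices modulo three. Any two of all these lines are at distance at least $h/2$. For each $Q\not\subset Y_{\rm pl}$, intersect the lines with $\{y\in Q:\operatorname{dist}(y,\partial Q)\ge h\}$ and keep the nondegenerate segments $S$. There are $O(h^{-2})$ of them. Assign to $S$ the radius
$$r=\frac{Lh^2N_i\,g_Q(\theta)}{2\pi}.$$
Let $r_*=CLh^2$ bound all these radii. Since $r_*/h\to0$, the $3r_*$-neighbourhoods of the segments are disjoint and lie in their cubes.

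The *reference fibre* about $S$ is a smooth convex body of revolution. It consists of the cylinder of radius $r_*$ over $S$ and two caps, and it lies within distance $2r_*$ of $S$. The actual fibre is its contraction towards the axis by the factor $r/r_*$.

These contractions extend to a diffeomorphism $\Psi_\theta$ that is the identity outside the $3r_*$-neighbourhoods and is continuous in $\theta$ in the $C^1$ norm. To obtain it, cut off the vector field that generates the dilations about each axis, and follow its flow for the time $\log(r/r_*)$. The caps have total area $O(r_*^2h^{-2})=o(L)$.

*Step 2: Plates.* In case (P) put $c_i=\frac12\operatorname{tr}N-N_i>0$. Then
$$N=\sum_ic_i(I-\nu_i\otimes\nu_i),\qquad\sum_ic_i=\tfrac12\operatorname{tr}N.$$
For $Q\subset Y_{\rm pl}$ let $\ell_i=2/(Lc_ig_Q)$, which tends to zero. The planes $x_i\in\ell_i\mathbb Z$, $i=1,2,3$, cut one another into rectangles. Keep the rectangles $D$ whose closure lies in $Q$. Let $D_\delta$ be the set of points of $D$ at distance at least $\delta$ from its edges.

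For $D$ normal to $\nu_i$, choose a smooth convex body, the *plate*, that lies between
$$D_\delta+[-\tfrac\delta4,\tfrac\delta4]\nu_i\qquad\text{and}\qquad D_{\delta/2}+[-\tfrac\delta4,\tfrac\delta4]\nu_i.$$
For small $\delta$ the plates are disjoint and lie in $Q$. The boundary of a plate consists of the two flat faces $D_\delta\pm\frac\delta4\nu_i$ and a rim of area $O(\delta)$. Neighbouring coplanar faces are separated by slits of width $2\delta$.

We choose $\delta=\delta_k$ after the grid is fixed, so small that $\sqrt\delta/\min_i\ell_i\to0$ and the rims have total area $o(L)$. Step 6 imposes one more smallness condition.

*Step 3: A single sphere.* Join the reference fibres and plates in a chain by disjoint smooth arcs in the open cube. The arcs meet the bodies only at their endpoints, where they are transverse to caps or rims. This is possible because the complement of the bodies is a connected open set in dimension three. Thicken the arcs to thin tubes and smooth the junctions.

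The result is a boundary connected sum of balls, and hence a smoothly embedded closed ball $\mathcal B_k$. Put $\Sigma_k(\theta)=\Psi_\theta(\partial\mathcal B_k)$. By the disc theorem [10, Ch. 8, Thm. 3.1], any two smoothly embedded closed three-dimensional balls in $(0,1)^3$ are related by a compactly supported diffeomorphism. So $\Sigma_k(\theta)$ is admissible.

Call the lateral surfaces of the cylinders and the flat faces the *active part* of $\Sigma_k(\theta)$. For fixed $k$, the maps $\Psi_\theta$ are uniformly Lipschitz. We can therefore choose the tubes so thin that the remaining part has area $o(L)$, uniformly in $\theta$.

Pull back the energy (2.1) by $\Psi_\theta$. The energies for nearby values of $\theta$ then agree up to a factor close to one. This proves that the response is continuous in $\theta$.

*Step 4: Limit measures.* To prove uniform convergence, it suffices to consider a sequence $\theta_k\to\theta$. For $\alpha=(Q,i)$, let $m_k^\alpha$ be $L_k^{-1}$ times the surface measure on the active part of the $i$-th family in $Q$. Put
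$$\begin{aligned}\beta_\alpha&=N_ig_Q(\theta),&\mathcal D_\alpha&=\{\nu_i\}&&\text{for fibres},\\ \beta_\alpha&=c_ig_Q,&\mathcal D_\alpha&=\{\nu_j:j\ne i\}&&\text{for plates}.\end{aligned}$$
By convergence of Riemann sums, $m_k^\alpha\rightharpoonup\beta_\alpha1_Q\,dy$ as measures on $Y$. This gives the limit of the area. On every cube,
$$\sum_{i}\beta_{(Q,i)}\sum_{e\in\mathcal D_{(Q,i)}}e\otimes e=g_Q(\theta)N. \tag{A.1}$$
Fix $s>0$ and $\xi\in\mathbb R^3$. It remains to show that the minima (2.1) tend to the minimum (2.2) with $b=g_\theta N$.

*Step 5: Upper bound.* Let $u-\xi\cdot y$ be smooth and periodic. Let $p_S$ be the nearest-point projection onto $S$. Let $\zeta$ be a smooth cutoff that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Near each segment put
$$\pi_k(y)=y+\zeta\big(\operatorname{dist}(y,S)/r_*\big)\,(p_S(y)-y),$$
and put $\pi_k(y)=y$ elsewhere.

The functions $u\circ\pi_k$ are uniformly Lipschitz. They differ from $u$ on a set of volume $O(r_*^2/h^2)\to0$. On a lateral surface,
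$$|\nabla_{\mathbf t}(u\circ\pi_k)|=|\partial_{\nu_i}u|\circ\pi_k.$$
The inactive part of the surface contributes $o(1)$ to the energy. By Step 4, the energy of $u\circ\pi_k$ tends to $\int_Y(I+g_\theta N/s)\nabla u\cdot\nabla u\,dy$. Smooth functions are dense, so the upper bound follows.

*Step 6: Lower bound.* Let $u_k=\xi\cdot y+\varphi_k$ be the minimizers, normalized by $\int_Y\varphi_k=0$. They are Lipschitz by Section 2.3. By Step 5, the norms $\|\varphi_k\|_{H^1}$ and $\|\nabla_{\mathbf t}\varphi_k\|_{L^2(m_k^\alpha)}$ are bounded. Pass to a subsequence that realizes the lower limit of the energy and for which $\varphi_k\rightharpoonup\varphi$ in $H^1$. Put $u=\xi\cdot y+\varphi$.

We claim that, for $\psi\in C_c^\infty(Q)$ and $e\in\mathcal D_\alpha$,
$$\int\psi\varphi_k\,dm_k^\alpha\to\beta_\alpha\int_Q\psi\varphi\,dy,\qquad\int\partial_e(\psi\varphi_k)\,dm_k^\alpha\to0. \tag{A.2}$$
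Write $v=\psi\varphi_k$, extended by zero.

For fibres, the second integral vanishes by integration along the generators of the cylinders. For the first, consider a cross-section normal to $\nu_i$. The mean of $v$ over a circle of radius $r$ differs from its mean over the concentric square of side $h$ by at most
$$C\sqrt{\log(h/r)}\ \|\nabla v\|_{L^2(\text{square})}.$$
This follows by radial integration from $r$ to $h/2$ and the scaled trace and Poincaré inequalities. Summing over the squares and integrating in $x_i$ gives a total error of at most $Ch\sqrt{\log(h/r)}\,\|\nabla v\|_{L^2(Y)}$, which tends to zero.

For plates, let $\widetilde m_k$ be $L^{-1}$ times the surface measure on the full planes $x_i\in\ell_i\mathbb Z\pm\delta/4$. Integration in $x_i$ gives
$$\Big|\int w\,d\widetilde m_k-\beta_\alpha\int w\,dy\Big|\le\beta_\alpha\ell_i\|\nabla w\|_{L^1}$$
for compactly supported Lipschitz functions $w$. The choice $w=v^2$ shows that $v$ is bounded in $L^2(\widetilde m_k)$. On $\operatorname{supp}\psi$, the measures $\widetilde m_k$ and $m_k^\alpha$ differ only on the slits, whose $\widetilde m_k$-measure tends to zero. The choice $w=v$ now gives the first limit in (A.2).

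For the second limit, integrate $\partial_ev$ along the lines parallel to $e$ in the flat faces. What remains are the differences of $v$ across the slits. Use coordinates $(x,z)$ along $(e,\nu_i)$, centred on a slit. For $\delta<\varrho<\sqrt\delta$, integration over the half-circle $\Gamma_\varrho$ of radius $\varrho$ gives
$$|v(\varrho,0)-v(-\varrho,0)|^2\le\pi\varrho\int_{\Gamma_\varrho}|\nabla v|^2.$$
Average this with respect to $d\varrho/\varrho$ to select a good radius. Then move from $\pm\varrho$ to $\pm\delta$ along the faces. This yields
$$|v(\delta,0)-v(-\delta,0)|\le\Big(\frac{2\pi}{|\log\delta|}\Big)^{1/2}\|\nabla v\|_{L^2(x^2+z^2<\delta)}+2\delta^{1/4}\|\partial_xv(\cdot,0)\|_{L^2(\delta<|x|<\sqrt\delta)}.$$
Summing over the slits and integrating in the third coordinate, we obtain
$$\Big|\int\partial_ev\,dm_k^\alpha\Big|\le\frac{C_k}{|\log\delta|^{1/2}}\Big(\|\nabla v\|_{L^2(Y)}+\|\partial_ev\|_{L^2(m_k^\alpha)}\Big). \tag{A.3}$$
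The constant $C_k$ depends on the grid and on $L_k$, but not on $\delta$ or $v$. We require $\delta_k$ to satisfy $C_k|\log\delta_k|^{-1/2}\le1/k$. This proves (A.2).

Now use the inequality $|\partial_eu_k|^2\ge2\psi\,\partial_eu_k-\psi^2$. Apply the second limit in (A.2) to $\psi$, and the first to $\partial_e\psi$. This gives
$$\liminf_{k\to\infty}\int|\partial_eu_k|^2dm_k^\alpha\ge\beta_\alpha\int_Q\big(2\psi\,\xi\cdot e-2\varphi\,\partial_e\psi-\psi^2\big)\,dy. \tag{A.4}$$
The supremum of the right side over $\psi$ is $\beta_\alpha\int_Q|\partial_eu|^2dy$. Sum over $\alpha$ and $e$, use (A.1), and use the lower semicontinuity of the bulk term. The lower bound follows. ∎

## Appendix B. Sufficiency in part 3 of Theorem 1.1

The threshold is strictly increasing in $n$, and $\mathcal G_L(a)$ is closed. We may therefore assume that $Ln<2$ and $a>4n/(2+Ln)$. Put
$$f=\frac{2Ln}{2+Ln}\in(0,1),\qquad\beta=\frac f{2-f}=\frac{Ln}2.$$
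Then $2f/L<a$. Fix $\eta>0$ with $2(f+\eta)/L<a$. Primes denote the first two components of a vector.

*A perforated plane.* Cover all of the open unit square, except for an area of at most $\eta$, by finitely many disjoint closed discs. From each disc remove the concentric closed disc of area fraction $1-f$. Let $O\subset\mathbb T^2$ be the complement of the removed discs. Then $|O|\le f+\eta$.

In polar coordinates scaled to outer radius one, consider on each annulus the potential
$$\frac{\varrho+(1-f)/\varrho}{2-f}\cos\vartheta.$$
It is harmonic and has no flux through the inner circle. On the outer circle it has the value $\cos\vartheta$ and the flux $\beta\cos\vartheta$. The annuli are therefore neutral in a background of conductivity $\beta$. The uncovered part actually has conductivity $1\ge\beta$. Monotonicity gives the lower bound, and the same potentials give the upper bound, in
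$$\beta|\xi'|^2\le\min_{\phi\in H^1(O)}\int_O|\xi'+\nabla\phi|^2dy'\le(\beta+\eta)|\xi'|^2. \tag{B.1}$$
The minimizer is smooth up to the boundary. We extend it to a smooth function $\phi$ on $\mathbb T^2$, linearly in $\xi'$. For $j\in\mathbb N$, the set $O_j=\{y':jy'\in O\}$ has the same area and the same minimum in (B.1).

*Approximation by admissible surfaces.* Fix $j$, and tile the plane $y_3=\frac12$ by squares of side $1/k$. Replace each square whose closure lies in $O_j$ by a plate, as in Step 2 of Appendix A, with $\delta_k$ equally small. The plates lie in the open cube. Join them as in Step 3 to obtain an admissible surface $\Sigma_k$.

Let $m_k$ be $L^{-1}$ times the surface measure on the flat faces. Then $m_k\rightharpoonup\frac2L1_{O_j}\,dy'$, and $|\Sigma_k|/L\to2|O|/L<a$. So any limit point $R$ of $R_{\Sigma_k,L}$ belongs to $\mathcal G_L(a)$.

For an upper bound on $R$, test (2.1) with
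$$\xi\cdot y+j^{-1}\phi(jy')\,\zeta\big(j(y_3-\tfrac12)\big),$$
where $\zeta\in C_c^\infty(-\frac12,\frac12)$ equals one near zero. The bulk energy of this function is at most $(1+C_\eta/j)|\xi|^2$.

For a lower bound, repeat Step 6 with $\psi=\psi(y')\in C_c^\infty(O_j)$. The first limit in (A.2) holds with the limit measure $\frac2L\,dy'$. Indeed, the trace operator onto $y_3=\frac12$ is compact, and the traces of $\varphi_k$ on $y_3=\frac12\pm\delta_k/4$ differ from its trace on that plane by $O(\sqrt{\delta_k})$ in $L^2$. The estimate (A.3) is unchanged, and by periodicity it also applies to the slits along the cell boundary. The analogue of (A.4) shows that the trace of $\varphi$ lies in $H^1(O_j)$, and that
$$\liminf_{k\to\infty}\int|\nabla_{\mathbf t}u_k|^2dm_k\ge\frac2L\int_{O_j}|\xi'+\nabla'\varphi|^2dy'.$$

Combining both bounds with (B.1), we find for all $s>0$ that
$$\frac ns|\xi'|^2\le\xi\cdot R(s)\xi\le\frac{n+2\eta/L}s|\xi'|^2+\frac{C_\eta}j|\xi|^2.$$
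Let $j\to\infty$ and then $\eta\to0$. Since $\mathcal G_L(a)$ is closed, it contains $\frac ns\operatorname{diag}(1,1,0)$. ∎
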